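# Seeking Among Decoys: A Square Law for Learning in Hide-and-Seek

Claude

*Autonomous unpublished manuscript*

***Abstract*—In repeated hide-and-seek, one indistinguishable decoy can drive the capture rate of every no-regret pursuer to zero. We ask what a pursuer designed for decoys can still guarantee, as a function of the rate $Q$ at which the best fixed search would have caught the *real* evader. We show that the answer is a square law. Against $d$ decoys, a modification of Hedge guarantees the rate $Q^2/d$ for all $Q\le 1-1/\sqrt{d+1}$. Up to a rounding effect this is optimal, constant included, whenever it exceeds the rate of blind search. It follows that when $M$ of $m$ locations are searched per step and $m$ is large, the optimal competitive ratio is $\sqrt{M/(dm)}$, again up to rounding. We also find the exact trade-off between exploiting the evader and retaining the minimax rate, solve the single-search game with intermittent decoys for all parameters, and show that partial feedback lowers the law to $Q^2/(Q+d)$. For jamming over heterogeneous channels, we determine the reciprocal of the competitive ratio to within an additive 2.**

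***Index Terms*—pursuit and evasion, decoys, adversarial learning, partial monitoring, competitive ratio, jamming defense**

## I. Introduction

A pursuer that learns from sightings can be misled by false ones. A jammer, for instance, can sense which channels carry energy without knowing which of them carries data. Wang and Liu [1] showed how serious this is in repeated hide-and-seek. If the evader parks a decoy in one location, a no-regret algorithm such as Hedge [2] or Exp3 [3] ends up searching there almost always. They described the situation as a dilemma, since a pursuer that abandons these algorithms may be left with no learning guarantee at all.

In this paper we ask which guarantee survives. Suppose the real evader spends a fraction $Q$ of its time in one location. Without decoys the pursuer can catch it at rate $Q$. *How much of this rate can be secured when it is never revealed which sighting was real?*

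Earlier work on unreliable feedback follows two lines. The first limits the unreliability so that the truth can be recovered. Corruption-robust learners [4], [5] pay an additive penalty in the amount of corruption, which says nothing once a decoy is always on. Learning from partial labels [6], [7] typically assumes that no false label persistently accompanies the true one, an assumption the evader is free to violate. In related models that hide whether a prediction was correct, regret is known to be linear [8], [9].

The second line allows arbitrary signals and lowers the benchmark. Rustichini [10] and Lugosi, Mannor and Stoltz [11] attain the best rate that is safe against every explanation of the signals. We shall see that such policies can do no better than blind search in cases where $Q^2/d$ is attainable. Closest to our work is approachability under partial monitoring [12]–[14], which gives a general criterion, and algorithms, for attaining a given convex target. It leaves open which targets meet the criterion in a particular game. We solve that problem for hide-and-seek, with the following results.

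- We give a variant of Hedge that guarantees the rate $Q^2/d$ against $d$ decoys, together with a matching evading policy.
- We determine the optimal competitive ratio. For one decoy and one search per step it equals $1/\sqrt m$ for every perfect square $m\ge16$.
- We quantify the dilemma of [1]: keeping a fraction $\varepsilon$ of the blind-search rate costs exactly a fraction $\varepsilon$ of the square-law term.
- For a single search per step and decoys that are limited only on average, we find the value and the competitive ratio for all parameters.
- We give a pursuer that needs no knowledge of $Q$, and show that with decoys the type of feedback changes the long-run value.
- We show that spectral diversity can lower a jammer's competitive ratio from order $1/\sqrt m$ to order $1/m$.

Our algorithms follow Blackwell's method [15] of weighting constraints, with the weights supplied by a no-regret learner as in [16]. The new ingredients are the sharp one-step inequalities and the evading policies that match them.

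Section II sets up the model. Section III proves the square law and its consequences, and Section IV treats a pursuer with less information. Section V concerns jamming, and Section VI concludes. Proofs not given in the text are in the appendix.

## II. System Model and Problem Formulation

### A. System model

The locations are $\mathcal C=\{1,\dots,m\}$. At each time $t\le T$ the evader hides at $\pi(t)\in\mathcal C$ and places decoys in $d_t\ge 0$ other locations. Together these form the *active set* $S(t)$, of size $d_t+1$. The pursuer simultaneously searches a set $\xi(t)$ from the family $\mathcal A$ of $M$-element subsets of $\mathcal C$, where $1\le M<m$. We write $N=|\mathcal A|$.

After each step the pursuer observes $S(t)$, except in Section IV-B, where it observes less. As in [1], decoys are indistinguishable from the evader. In particular, the pursuer is not told whether what it found was real.

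A pursuing policy $\lambda$ chooses $\xi(t)$ from past observations and private randomness. An evading policy is a distribution over sequences $(\pi(t),S(t))_{t\le T}$, independent of that randomness. We define

$$G_\lambda=\sum_{t=1}^T\mathbb I(\pi(t)\in\xi(t)),\qquad G_A=\sum_{t=1}^T\mathbb I(\pi(t)\in A),\qquad G_{\max}=\max_{A\in\mathcal A}G_A .$$

All three count the real evader only. *Blind search* draws $\xi(t)$ uniformly, and has capture rate $M/m$ against every evader.

### B. Formulation: value and competitive ratio

Let $\Gamma_d$ be the set of evading policies with $d_t\le d$ at all times. For $Q\in(0,1]$, the pursuer's problem is

$$V_T(Q)=\sup_\lambda\ \inf\Big\{\tfrac1T\mathbb EG_\lambda:\ \text{evading policies in }\Gamma_d\text{ with }\mathbb EG_{\max}\ge QT\Big\}.$$

We write $V(Q)\ge v$ for $\liminf_T V_T(Q)\ge v$, and $V(Q)\le v$ for $\limsup_T V_T(Q)\le v$. The *competitive ratio* $\rho$ is the supremum of those $r$ for which the pursuer can ensure

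$$\mathbb EG_\lambda\ge r\,\mathbb EG_{\max}-o(T)$$

uniformly over $\Gamma_d$. For intermittent decoys, we put $D=\sum_t d_t$ and replace $\Gamma_d$ by the constraint $\mathbb ED\le dT$, with $d$ real. The resulting value and ratio are denoted by $\bar V$ and $\bar\rho$.

TABLE I. MAIN NOTATION.

| Symbol | Meaning |
|---|---|
| $m$ / $M$ | number of locations / of searches per step |
| $\pi(t)$ / $S(t)$ | real location / active set |
| $d_t$ / $D$ | decoys at time $t$ / their total over time |
| $\alpha_k(t)$ | probability of searching $k$ at time $t$, given the past |
| $G_\lambda$ / $G_{\max}$ | real captures by the pursuer / by the best fixed search |
| $\langle f\rangle$ | mean of $f$ under the current weights |
| $x_+$ | $\max\{x,0\}$ |

We use the standard bound for exponential weights. The form below follows from [17, Theorem 2.2] by shifting and scaling the credits.

*Lemma 1:* Consider $n$ experts with normalized weights $w_t(i)\propto\exp(\eta\sum_{u<t}y_u(i))$. Suppose that for each $t$ the credits $y_t(i)$, which may depend on $w_t$, lie in an interval of length $\Delta$. If $\eta=\Delta^{-1}\sqrt{8\ln(n)/T}$, then for every $i$,

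$$\sum_t y_t(i)\le\sum_t\langle y_t\rangle+\Delta\sqrt{(T/2)\ln n}.$$

## III. Optimal Pursuit Against Decoys

### A. A variant of Hedge

The pursuer aims for a fraction $c$ of the captures of each fixed search $A$. It does not know how far it has fallen short of this aim, so it credits $A$ with the largest shortfall consistent with the sightings.

> **Hedge-D**
>
> **Parameters:** $c\in(0,1]$ and $\eta=c^{-1}\sqrt{8\ln(N)/T}$.
>
> **Initialization:** $w_1$ is uniform on $\mathcal A$.
>
> **Repeat for** $t=1,\dots,T$:
>
> 1) Draw $\xi(t)$ from $w_t$, so that $\alpha_k(t)=\sum_{A\ni k}w_t(A)$.
> 2) Observe $S(t)$ and set
> $$y_t(A)=\max_{k\in S(t)}\{c\,\mathbb I(k\in A)-\alpha_k(t)\}.$$
> 3) Set $w_{t+1}(A)\propto w_t(A)e^{\eta y_t(A)}$.

Without decoys this is exactly Hedge. With decoys and $M=1$, an active location $k$ gains $(c-\alpha_k+\min_{r\in S(t)}\alpha_r)_+$ relative to an inactive one. A parked decoy therefore stops earning credit once it is searched much more often than the other sightings.

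Define

$$\beta(c,j)=\max\Big\{\frac{jc^2}{4},\ c-\frac1{j+1}\Big\}.$$

*Lemma 2:* At every step, $\langle y_t\rangle\le\beta(c,d_t)$.

*Proof:* Drop the index $t$ and put $j=d_t$. For each $A$ fix a maximizer $r(A)$ in Step 2. For $k\in S$, let $v_k$ be the total weight of the sets $A$ with $r(A)=k$ and $k\in A$. Then $v_k\le\alpha_k$ and $\sum_k v_k\le1$.

Label the elements of $S$ as $0,\dots,j$ so that $v_0$ is smallest, and let $W=v_1+\dots+v_j$. If $r(A)\notin A$, then $y(A)=-\alpha_{r(A)}\le-v_0$. Hence

$$\langle y\rangle\le\sum_{k=0}^jv_k(c-v_k)-(1-W-v_0)v_0 .$$

For $j=0$ the right side is $v_0(c-1)\le0$. For $j\ge1$, the Cauchy–Schwarz inequality gives

$$\langle y\rangle\le cW-\frac{W^2}{j}+v_0(c+W-1).$$

If $c+W\le1$, this is at most $cW-W^2/j\le jc^2/4$. Suppose $c+W>1$. When $W\le j/(j+1)$, we use $v_0\le W/j$ to obtain

$$\langle y\rangle\le\frac Wj\big((j+1)c-1\big)\le\Big(c-\frac1{j+1}\Big)_+ .$$

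When $W>j/(j+1)$, we use $v_0\le1-W$ and Cauchy–Schwarz to obtain

$$\langle y\rangle\le c-\frac{W^2}j-(1-W)^2\le c-\frac1{j+1}.\qquad\blacksquare$$

*Theorem 1:* For every sequence $(\pi(t),S(t))_{t\le T}$,

$$\mathbb EG_{\text{Hedge-D}}\ge c\,G_{\max}-\sum_{t=1}^T\beta(c,d_t)-c\sqrt{(T/2)\ln N}.$$

*Proof:* Since $\pi(t)\in S(t)$, we have $y_t(A)\ge c\,\mathbb I(\pi(t)\in A)-\alpha_{\pi(t)}(t)$. Summing over $t$ gives $\sum_ty_t(A)\ge cG_A-\mathbb EG_{\text{Hedge-D}}$. The credits at each step lie in an interval of length $c$, so Lemmas 1 and 2 give the claim. ∎

The proof uses no structure of $\mathcal A$. It applies to any $N$ experts that recommend search sets, even sets that vary with time. In particular, it covers online classification in which each true label is disclosed only as a member of an adversarial candidate list.

### B. Against a fixed number of decoys

In this subsection and the next, $d\ge1$ is an integer and $m\ge(d+1)M$. Put

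$$Q_d=1-\frac1{\sqrt{d+1}},\qquad c_d=\frac{2Q_d}d .$$

The number $c_d$ is the smaller root of $dc^2/4=c-1/(d+1)$, and $\beta(c,j)$ increases with $j$. Thus for $0<c\le c_d$, Theorem 1 gives, uniformly over $\Gamma_d$,

$$\frac{\mathbb EG_{\text{Hedge-D}}}T\ge c\,\frac{\mathbb EG_{\max}}T-\frac{dc^2}4-O(T^{-1/2}).\tag{1}$$

Maximizing $cQ-dc^2/4$ over these $c$ yields

$$\Phi_d(Q)=\begin{cases}Q^2/d,&Q\le Q_d,\\[2pt] \frac1{d+1}-c_d(1-Q),&Q\ge Q_d.\end{cases}$$

We now construct a matching evader. It has a favorite set of locations, but the active sets do not depend on which set this is.

> **Hub$(n,Q)$**
>
> **Parameters:** An integer $n$ with $dM\le n<m$, and $Q\in[n/m,\ dM/n]$.
>
> **Initialization:** Identify $n$ locations, the *hubs*, with $\mathbb Z_n$, and call the others *leaves*. Draw a secret $K$ uniformly from $\mathbb Z_n$, and let $A_K=\{K,\dots,K+M-1\}$.
>
> **Repeat independently for** $t=1,\dots,T$:
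>
> 1) Draw a uniform hub $U$ and a uniform leaf $L$.
> 2) With probability $nQ/(dM)$ let $B=\{U,U+M,\dots,U+(d-1)M\}$. Otherwise let $B=\emptyset$.
> 3) Activate $B\cup\{L\}$. Hide in $B\cap A_K$ if this set is nonempty, and at $L$ otherwise.

Cyclically consecutive points of $B$ are at least $M$ apart, so $B\cap A_K$ has at most one point.

*Lemma 3:* Against Hub$(n,Q)$, we have $\mathbb EG_{\max}\ge QT$, and $\mathbb EG_\lambda\le MQT/n$ for every $\lambda$.

*Proof:* Each hub lies in $B$ with probability $Q/M$. Hence $\mathbb EG_{\max}\ge \mathbb EG_{A_K}=QT$.

The active sets are independent of one another and of $K$, so $\pi(t)$ is independent of $\xi(t)$. It equals a given hub with probability $(M/n)(Q/M)=Q/n$. It equals a given leaf with probability $(1-Q)/(m-n)$, which is at most $Q/n$ because $Q\ge n/m$. Any $M$ locations thus contain $\pi(t)$ with probability at most $MQ/n$. ∎

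*Theorem 2 (square law):* For all $Q$, we have $V(Q)\ge\max\{M/m,\Phi_d(Q)\}$. Moreover, $V(1)=1/(d+1)$, and

$$V(Q)=\frac{Q^2}d$$

whenever $Q=dM/n$ for an integer $n$ and $\sqrt{dM/m}\le Q\le Q_d$.

*Proof:* Blind search and (1) give the lower bound. If $Q=dM/n\in[\sqrt{dM/m},1]$, then $dM\le n<m$ and $Q\ge n/m$. Lemma 3 then gives $V(Q)\le MQ/n=Q^2/d$.

For $Q=1$, take $d+1$ disjoint blocks of $M$ locations and choose one secretly and uniformly. At each step activate a uniform location in every block, and hide in the secret block. Then $G_{\max}=T$. Also, $\pi(t)$ is uniform on $(d+1)M$ locations and independent of $\xi(t)$. So $V(1)\le1/(d+1)=\Phi_d(1)$. ∎

The evader can choose at random among these policies at the outset, so the upper bounds may be interpolated linearly. Between $dM/(n+1)$ and $dM/n$, the interpolant exceeds $Q^2/d$ by a factor of at most $1+1/(4n(n+1))$. In the basic setting of [1], a refinement of Hedge-D closes even this gap.

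*Theorem 3:* Let $d=M=1$, $n\ge4$ and $m\ge(n+1)^2$. For $1/(n+1)\le Q\le1/n$,

$$V(Q)=\frac{(2n+1)Q-1}{n(n+1)}.$$

As an example, let $d=M=1$, and let the evader park its decoy and hide uniformly at random in two other locations. A pursuer with no regret on its sightings catches this evader at rate zero. Hedge-D catches it, and every other one-decoy evader with $Q=1/2$, at rate at least $\Phi_1(1/2)=(\sqrt2-1)/2\approx0.207$, however large $m$ is.

### C. The pursuer's dilemma and the competitive ratio

Without decoys, Hedge exploits a predictable evader while keeping the minimax rate $M/m$ against all others. With decoys the two goals conflict. Call a pursuer *$\varepsilon$-safe* if its capture rate is at least $\varepsilon M/m-o(1)$ uniformly over $\Gamma_d$.

*Theorem 4:* Let $Q=dM/n\in[\sqrt{dM/m},Q_d]$ with $n$ an integer, and let $\varepsilon\in[0,1]$. The best rate that an $\varepsilon$-safe pursuer can guarantee against evaders with $\mathbb EG_{\max}\ge QT$ is

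$$\varepsilon\frac Mm+(1-\varepsilon)\frac{Q^2}d .$$

*Proof:* By (1), this rate is attained by using blind search with probability $\varepsilon$, and Hedge-D with $c=2Q/d$ otherwise.

For the converse, let $\ell$ be the expected number of leaves searched per step against Hub$(n,Q)$, averaged over time. Consider the evader that produces the same active sets but always hides at $L$. The pursuer behaves identically against it, and catches it at rate $\ell/(m-n)$. Safety therefore forces $\ell\ge\varepsilon M(m-n)/m-o(1)$.

The capture rate against Hub$(n,Q)$ is

$$(M-\ell)\frac Qn+\ell\,\frac{1-Q}{m-n}.$$

This is affine and nonincreasing in $\ell$. It equals $Q^2/d$ at $\ell=0$ and $M/m$ at $\ell=M(m-n)/m$, which gives the bound. ∎

Rustichini's benchmark [10] is the best worst-case reward of a mixed search, the worst case being over all evader behavior consistent with the signal frequencies. It is always at least $M/m$, so a policy that attains it is $1$-safe. By the proof above, such a policy gains nothing over blind search against Hub$(n,Q)$.

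The competitive ratio is attained, up to rounding, halfway along the trade-off.

*Theorem 5:* If $\sqrt{dM/m}\le Q_d$, then

$$\frac{M}{\sqrt{dMm}}\le\rho\le\frac M{\lfloor\sqrt{dMm}\rfloor}.$$

*Proof:* Use blind search and Hedge-D with probability $1/2$ each, taking $c=2\sqrt{M/(dm)}\le c_d$. Then $dc^2/4=M/m$, so the rate of blind search cancels the constant term in (1). This leaves the ratio $c/2$.

For the upper bound, apply Lemma 3 with $n=\lfloor\sqrt{dMm}\rfloor$ and $Q=n/m$. ∎

For $d=M=1$ the hypothesis holds for all $m\ge12$. The theorem also shows that outnumbering the decoys is not enough. Against a single decoy, a constant ratio requires searching a constant fraction of all locations.

### D. Against intermittent decoys

When only the average number of decoys is limited, no rounding gap remains.

*Theorem 6:* Let $M=1$, and let $d\in[0,m-1]$ be real. For all $Q\in(0,1]$,

$$\bar V(Q)=\max\Big\{\frac1m,\ \Psi_d(Q)\Big\},\qquad\text{where }\ \Psi_d(Q)=\max_{n\ge1}\frac{2nQ-d}{n(n+1)},$$

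and

$$\bar\rho=\max_{n\ge1}\frac{2n}{n(n+1)+md}.$$

Both maxima are over integers.

Thus the ratio tends to zero as soon as $md\to\infty$, even if the average number $d$ of decoys itself tends to zero.

## IV. Against Unknown Decoy Behavior

### A. With full feedback

The best choice of $c$ depends on $Q$ and $d$. We remove this dependence by learning $c$ together with the search set.

Let $J=\lceil\sqrt T\rceil$. The experts are now the pairs $(A,s)$ with $A\in\mathcal A$ and $s\in\{1/J,2/J,\dots,1\}$. Given weights $w$ on these pairs, define

$$c_s=2s-s^2,\qquad\tau=\langle s^2\rangle,\qquad\phi_s=\frac{(c_s+\tau)^2}{4\tau},\qquad p_k=\langle\phi_s\,\mathbb I(k\in A)\rangle .$$

The pursuer will sample from $w$ tilted by $\phi$. Tilting by a function of a learned parameter also appears in Squint [18]. The particular tilt used here is chosen for the next lemma.

*Lemma 4:* We have $\langle\phi_s\rangle\le1$, and for every location $k$,

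$$\big\langle(\tau+c_s\mathbb I(k\in A)-p_k)_+\big\rangle\le\tau.\tag{2}$$

*Proof:* Writing $c_s+\tau=2s+(\tau-s^2)$ gives

$$\langle(c_s+\tau)^2\rangle=4\tau-\operatorname{Cov}(s^2,\,4s-s^2).$$

Both arguments of the covariance increase on $[0,1]$, so it is nonnegative. This proves the first claim.

If $p_k\le\tau$, the left side of (2) equals $\tau+\langle c_s\mathbb I(k\in A)\rangle-p_k$. This is at most $\tau$ because $\phi_s\ge c_s$.

If $p_k>\tau$, only experts with $k\in A$ contribute. For them,

$$(\tau+c_s-p_k)_+\le\frac{(\tau+c_s)^2}{4p_k}=\frac{\tau\phi_s}{p_k},$$

and averaging gives (2). ∎

*Theorem 7:* Let $d$ be any upper bound on the $d_t$, for instance $m-1$. There is a policy $\lambda$, depending on neither $G_{\max}$ nor $D$, such that for every sequence,

$$\mathbb EG_\lambda\ge\frac{G_{\max}^2}{G_{\max}+D}-(d+1)\Big(1+\sqrt{(T/2)\ln(NJ)}\Big).$$

*Proof:* At time $t$, draw $(A,s)$ with probability $w_t(A,s)\phi_s/\langle\phi_s\rangle$ and search $A$. By Lemma 4, $\alpha_k(t)\ge p_k(t)$. Update the weights as in Lemma 1, with credits

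$$y_t(A,s)=\max_{k\in S(t)}\{c_s\mathbb I(k\in A)-p_k(t)\}-d_ts^2 .$$

These lie in an interval of length $d+1$. Since $\max_kx_k\le-\tau+\sum_k(\tau+x_k)_+$, inequality (2) gives

$$\langle y_t\rangle\le-\tau+(d_t+1)\tau-d_t\tau=0.$$

As in Theorem 1, it follows that for every $s$ in the grid,

$$\mathbb EG_\lambda\ge c_sG_{\max}-s^2D-(d+1)\sqrt{(T/2)\ln(NJ)}.$$

With $s^\star=G_{\max}/(G_{\max}+D)$, we have

$$c_sG_{\max}-s^2D=\frac{G_{\max}^2}{G_{\max}+D}-(G_{\max}+D)(s-s^\star)^2.\tag{3}$$

Some grid point has $(s-s^\star)^2\le1/T$, and $G_{\max}+D\le(d+1)T$. ∎

For comparison, Hedge run on the sightings guarantees $G_{\max}-D-O(\sqrt T)$, and $G_{\max}^2/(G_{\max}+D)$ exceeds $G_{\max}-D$ whenever $D>0$.

By Jensen's inequality, Theorem 7 secures the rate $Q^2/(Q+d)$ in the setting of Theorem 6, for all $Q$ and $d$ at once. Little is lost by this adaptivity. If $x=1+d/Q\in[n,n+1]$, the ratio of $\Psi_d(Q)$ to this rate is $x(2n+1-x)/(n(n+1))$. It equals $1$ at integers $x$ and never exceeds $9/8$.

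### B. With partial feedback

Now let $M=1$, and suppose the pursuer learns only whether the location it searched was active. Denote the value against $\Gamma_d$, for an integer $d\ge1$, by $V^{\rm part}$.

*Theorem 8:* One policy, which does not depend on $Q$, achieves $V^{\rm part}(Q)\ge Q^2/(Q+d)$ for all $Q$. Equality holds whenever $Q=d/(n-1)$ for an integer $n\ge d+1$ with $n(n-1)\le dm$.

Without decoys, full and partial feedback have the same long-run value [3]. A single decoy separates them. For $m\ge20$ and $Q=1/4$, the two values are $1/16$ and $1/20$.

## V. Application to Jamming Defense: One Decoy on Heterogeneous Channels

Following [1, Section VI], let the channels have bandwidths $\mu_1\ge\dots\ge\mu_m>0$. Jamming the real user on channel $k$ earns $\mu_k$, and $G_\lambda$ and $G_{\max}$ are weighted accordingly. We take $d=M=1$ and full feedback. Define

$$H=\sum_{k=1}^m\frac1{\mu_k},\qquad q_k=\frac1{H\mu_k},\qquad\sigma_j=\sum_{k\le j}\sqrt{q_k},\qquad n^\star=\max\{j:\sigma_j\le1\}.$$

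Since $\sigma_1<1<\sigma_m$, we have $1\le n^\star<m$.

*Theorem 9:* The jammer's competitive ratio satisfies

$$\frac1{n^\star+2}\le\rho\le\frac1{n^\star}.$$

The $q_k$ are nondecreasing and sum to one, so $\sigma_j^2\le j\sum_{k\le j}q_k\le j^2/m$. Hence $n^\star\ge\lfloor\sqrt m\rfloor$, with equality for identical channels. Up to the additive 2, spectral diversity can only lower the jammer's ratio.

For $\mu_k=k^{-a}$ with fixed $a\ge0$, we get $n^\star=\Theta(m^{(a+1)/(a+2)})$. If $\mu_m\to0$ with the other bandwidths fixed, then eventually $n^\star=m-1$.

## VI. Concluding Remark

Decoys do not make learning useless. They reduce the attainable capture rate from $Q$ to $Q^2/d$, and they force the pursuer to choose between this rate and the safety of blind search.

Three matters remain open. For a fixed number of decoys, we have only bounds on the value outside the cases of Theorems 2 and 3. We have not optimized the sublinear terms. Finally, Hedge-D keeps $\binom mM$ weights, and we do not know whether the whole curve $\Phi_d$ can be attained in time polynomial in $m$ and $M$.

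## Appendix A: Proofs

### Proof of Theorem 3

The upper bound interpolates Hub$(n,1/n)$ and Hub$(n+1,1/(n+1))$.

For the lower bound, put $b=1/(n(n+1))$, $c=(2n+1)b$ and $\kappa=n^2b$. Given weights $w$ on the locations, let

$$p_k=\max\{c-b/w_k,\ \kappa w_k\}.$$

We first show that $\sum_kp_k\le1$. Suppose the first term is the larger at $j$ locations, of total weight $W$. If $j=0$, the sum is $\kappa<1$. Otherwise, by Cauchy–Schwarz,

$$\sum_kp_k\le jc-\frac{bj^2}W+\kappa(1-W).$$

For $j\ge n$, the right side increases on $W\in(0,1]$, so it is at most $jc-bj^2=1-b(j-n)(j-n-1)\le1$. For $j<n$, the inequality $bj^2/W+\kappa W\ge2bjn$ bounds it by $b(j+n^2)\le1$.

The pursuer can therefore search with probabilities $\alpha_k\ge p_k$. It updates $w$ as in Lemma 1, with credits $y(k)=\max_{r\in S}\{c\,\mathbb I(r=k)-p_r\}$. By the argument of Theorem 1, it suffices to prove $\langle y\rangle\le b$.

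If $S=\{j\}$, then $\langle y\rangle=cw_j-p_j\le0$, since $c\le\kappa$. Now let $S=\{i,j\}$ with $w_i\ge w_j$, so that $p_i\ge p_j$. Then

$$\langle y\rangle=w_i(c-p_i+p_j)_++cw_j-p_j .$$

If the positive part vanishes, this is again at most $0$. Otherwise, $p_j\ge\kappa w_j$ gives

$$\langle y\rangle\le w_i(c-p_i)+w_j(c-\kappa+\kappa w_i).$$

The first term is at most $b$, so we may assume $c-\kappa+\kappa w_i>0$. We now use $p_i\ge\kappa w_i$ and $w_j\le\min\{w_i,1-w_i\}$. For $w_i\le1/2$ this gives the bound $w_i(2c-\kappa)$. For $w_i\ge1/2$ it gives $c-\kappa(w_i^2+(1-w_i)^2)$. Both are at most $(c-\kappa/2)_+$. Finally, $c-\kappa/2=b(2n+1-n^2/2)\le b$ for $n\ge4$. ∎

### Proof of Theorem 6

*Pursuit.* Take $c=2/(n+1)$. For every integer $j\ge0$,

$$\beta(c,j)\le\frac j{n(n+1)}.$$

This is clear for the first term of $\beta$. For the second it is equivalent to $(j-n)(j-n+1)\ge0$, the integrality argument familiar from the Dawson–Sankoff inequality [19]. Theorem 1 now guarantees the rate

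$$\frac{2n\,\mathbb EG_{\max}/T-d}{n(n+1)}-o(1).$$

Together with blind search, this gives the lower bound on $\bar V$. Using blind search with probability $md/(md+n(n+1))$, and Hedge-D otherwise, cancels the constant term and gives the lower bound on $\bar\rho$.

*Evasion.* For $1\le j\le m$ and $\delta\in[j/m,1]$, define the policy Burst$(j,\delta)$ as follows. Draw a secret $K$ uniformly from $\{1,\dots,j\}$. Independently at each step, with probability $\delta$, activate all of $\{1,\dots,j\}$ and hide at $K$. Otherwise hide at a uniform location outside this set, with no decoy.

This policy has $\mathbb EG_{\max}\ge\delta T$ and $\mathbb ED=(j-1)\delta T$. The active sets are independent of $K$, so as in Lemma 3 every pursuer has rate at most $\delta/j$.

Suppose first that $\Psi_d(Q)\ge1/m$. In the definition of $\Psi_d$, the term with index $n+1$ minus the term with index $n$ has the sign of $d-nQ$. The maximum is thus attained at $n=\lfloor d/Q\rfloor+1$. Put $x_n=nQ-d>0$ and $x_{n+1}=d-(n-1)Q\ge0$. Summing over $j\in\{n,n+1\}$,

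$$\sum_j x_j=Q,\qquad\sum_j(j-1)x_j=d,\qquad\sum_j\frac{x_j}j=\Psi_d(Q).$$

We have $1/m\le\Psi_d(Q)\le1/n$, and the second inequality is strict if $x_{n+1}>0$. Hence $j\le m$ whenever $x_j>0$.

Since $Q\le1\le m\Psi_d(Q)$, we can choose numbers $u_j\in[x_j,mx_j/j]$ that sum to one. The evader plays Burst$(j,x_j/u_j)$ with probability $u_j$, omitting an index with $x_j=0$. The three identities show that this policy meets both constraints and holds every pursuer to the rate $\Psi_d(Q)$.

Suppose next that $\Psi_d(Q)<1/m$. If $Q\le1/m$, uniform hiding suffices. Otherwise $\Psi_0(Q)=Q>1/m$, so by continuity some $d'<d$ has $\Psi_{d'}(Q)=1/m$. We then use the previous construction with $d'$.

Finally, let $Q^\circ=\min_n(n(n+1)+md)/(2nm)$. Taking $n=m$ shows that $Q^\circ\le1$, and by definition $\Psi_d(Q^\circ)=1/m$. The policy constructed for $Q^\circ$ gives $\bar\rho\le1/(mQ^\circ)$, as claimed. ∎

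### Proof of Theorem 8

*Pursuit.* We combine Lemma 4 with the importance weighting of [3]. The experts are the pairs $(k,s)$, and $\tau,\phi_s,p_k$ are as in Section IV-A. Let

$$R=m+(d+2)^2,\qquad\eta=\sqrt{\frac{\ln(mJ)}{RT}},\qquad\epsilon=\eta m,$$

with $T$ large enough that $\epsilon\le1/2$. Search $k$ with probability

$$\alpha_k=(1-\epsilon)\frac{p_k}{\langle\phi_s\rangle}+\frac\epsilon m .$$

Then $\alpha_k\ge\max\{p_k-\epsilon,\ p_k/2,\ \eta\}$. Define

$$h(k,s)=(\tau+c_s-p_k)_+-(\tau-p_k)_+\in[0,c_s],$$

$$y(k,s)=h(k,s)\,\mathbb I(k\in S)-ds^2,\qquad\hat y(k,s)=\frac{h(k,s)\,\mathbb I(k\in S,\ \xi=\{k\})}{\alpha_k}-ds^2 .$$

The pursuer can compute $\hat y$, whose conditional mean is $y$. Starting from uniform weights, it multiplies them by $e^{\eta\hat y}$ at each step and normalizes.

Let $z=\sum_{r\in S}(\tau-p_r)_+-\tau$, which does not depend on the expert. Then

$$z+y(k,s)=\sum_{r\in S}(\tau+c_s\mathbb I(r=k)-p_r)_+-\tau-ds^2 .$$

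By (2), this has weighted mean at most $0$. Keeping only the term $r=\pi$ bounds it from below. Consequently,

$$c_s\mathbb I(\pi=k)-p_\pi-ds^2\le y(k,s)-\langle y\rangle.\tag{4}$$

We have $\eta\hat y\le1$, and $e^x\le1+x+x^2$ for $x\le1$. Comparing the total unnormalized weight with that of one expert gives

$$\sum_t\big(\hat y_t(k,s)-\langle\hat y_t\rangle\big)\le\frac{\ln(mJ)}\eta+\eta\sum_t\langle\hat y_t^2\rangle .$$

Since $h^2\le c_s\le\phi_s$, the conditional mean of $\langle\hat y_t^2\rangle$ is at most

$$\sum_{k\in S}\frac{p_k}{\alpha_k}+d^2\le 2(d+1)+d^2\le(d+2)^2.$$

Fix the evader's sequence, take expectations, and use (4) and $\alpha_k\ge p_k-\epsilon$. For every grid point $s$ we obtain

$$\mathbb EG_\lambda\ge c_sG_{\max}-s^2dT-2\sqrt{RT\ln(mJ)}.$$

Identity (3), with $dT$ in place of $D$, gives $\mathbb EG_\lambda\ge G_{\max}^2/(G_{\max}+dT)-o(T)$. The leading term is convex and increasing in $G_{\max}$, so Jensen's inequality gives the claim for randomized evaders.

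*Evasion.* The hypotheses imply $n/m\le Q\le1$. Choose a secret $K$ uniformly among $n$ hubs. Independently at each step, hide at $K$ with probability $Q$, and at a uniform leaf otherwise. Place the $d$ decoys on a uniform $d$-subset of the other $n-1$ hubs.

Given $K$, every hub is active with the same probability $Q=d/(n-1)$. The probability that a given leaf is active does not depend on $K$ either. By induction on $t$, the pursuer's history is independent of $K$, and so $\xi(t)$ is independent of $\pi(t)$. As in Lemma 3, the capture rate is at most $Q/n=Q^2/(Q+d)$. ∎

### Proof of Theorem 9

Write $n=n^\star$.

*Evasion.* The hubs are channels $1,\dots,n$. Draw a secret hub $K$ with $\mathbb P(K=k)=\sqrt{q_k}/\sigma_n$. At each step activate at most one hub, choosing hub $k$ with probability $\sigma_n\sqrt{q_k}$. This is possible because $\sigma_n^2\le1$. Independently activate one other channel $L>n$, with probability proportional to $q_L$. The user transmits on $K$ if it is active, and on $L$ otherwise.

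The active sets are independent of $K$, and $\mathbb P(\pi(t)=k)=q_k$ for every channel $k$. Every jammer therefore earns $\mu_kq_k=1/H$ per step in expectation. Always jamming $K$ earns $\sum_{k\le n}\mu_kq_k=n/H$. Hence $\rho\le1/n$.

*Pursuit.* Let $c=1/(n+2)$ and $\theta=1/(\sigma_{n+1}^2-\sigma_n^2)$. The increments $\sigma_j^2-\sigma_{j-1}^2=\sqrt{q_j}(\sigma_j+\sigma_{j-1})$ are nondecreasing. So for $0\le j\le m$,

$$j-\theta\sigma_j^2\le n+1-\theta\sigma_{n+1}^2\le n+1-\theta.\tag{5}$$

Given weights $w$ on the channels, put

$$p_k=c\Big[\theta q_k+w_k+\Big(1-\frac{\theta q_k}{w_k}\Big)_+\Big].$$

Let $\mathcal J$ be the set of channels where the positive part is nonzero, and let $j=|\mathcal J|$. Cauchy–Schwarz gives

$$\sum_{k\in\mathcal J}\frac{q_k}{w_k}\ge\Big(\sum_{k\in\mathcal J}\sqrt{q_k}\Big)^2\ge\sigma_j^2.$$

By (5), $\sum_kp_k\le c(\theta+1+j-\theta\sigma_j^2)\le1$. The jammer can therefore use probabilities $\alpha_k\ge p_k$. It updates $w$ as in Lemma 1, with credits

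$$y(k)=\max_{r\in S}\mu_r\big(c\,\mathbb I(r=k)-p_r\big),$$

which lie in an interval of length $c\mu_1$.

Set $\tau=c\theta/H$. Then $\mu_rp_r=\tau+u_r$, where $u_r=c\mu_rw_r+(c\mu_r-\tau/w_r)_+$. Thus

$$y(k)\le-2\tau+\sum_{r\in S}\big(\tau+c\mu_r\mathbb I(r=k)-u_r\big)_+ .$$

We claim that each summand has weighted mean at most $\tau$. If $u_r\le\tau$, its mean is $\tau+c\mu_rw_r-u_r\le\tau$. If $u_r>\tau$, then $c\mu_rw_r>\tau$, since otherwise $u_r=c\mu_rw_r\le\tau$. In that case $u_r\ge\tau+c\mu_r-\tau/w_r$, and the mean is $w_r(\tau+c\mu_r-u_r)_+\le\tau$.

Since $|S|\le2$, we obtain $\langle y\rangle\le0$. The argument of Theorem 1 now gives

$$\mathbb EG_\lambda\ge cG_{\max}-c\mu_1\sqrt{(T/2)\ln m}.\qquad\blacksquare$$
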